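\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{model}{Model}

\title{\bf A Convexity Proof of the Consistency of Simultaneous Model Selection for Spectral Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing an embedding dimension and a number of clusters in spectral graph clustering. Yang, Priebe, Park and Marchette choose both by maximizing BIC over a family of Gaussian mixture models, and show that the choice is consistent. We give a short, self-contained proof of their theorem. When each weighted component is written as the exponential of a quadratic polynomial, the square root of the likelihood is convex in the coefficients. Its maximum is therefore at most a constant times its integral, and the expectation of the integrand is explicit. The proof uses no law of large numbers, no envelope function, no reduction to a finite cover and no convergence of the maximum likelihood estimator. It also shows that the probability of a wrong selection decays exponentially.
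\end{abstract}

\noindent{\it Keywords:} Bayesian information criterion, Hellinger affinity, model-based clustering.

\section{Introduction}

A common way to find the communities of a graph is to embed its vertices in Euclidean space with the leading eigenvectors of the adjacency matrix, and then to fit a \textit{Gaussian mixture model} (GMM) to the embedded points. Two integers must be chosen: the \textit{embedding dimension} $d$ and the \textit{number of clusters} $K$. Building on \cite{raftery2006}, \cite{yang2019} let the pair $(d,K)$ index a family of mixture models for a single embedding, and select it by the \textit{Bayesian information criterion} (BIC) of \cite{schwarz1978}. Their Theorem 1 states that the selection is consistent for independent observations, identifiable models and compact parameter spaces.

The difficulty in such a theorem is to control the likelihood of a wrong model after it has been maximized over infinitely many parameter values. \cite{yang2019} do so by citing the theory of misspecified maximum likelihood of \cite{white1982}. Recent work on related selection problems cites a uniform law of large numbers instead \citep{nguyen2025,tsao2026}. The simplest self-contained argument we know of is that of \cite{wald1949}, streamlined for mixtures by \cite{chen2017}. All of these ultimately replace the parameter space by finitely many small neighborhoods, and apply the law of large numbers to the supremum of the log-density over each one.

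In this paper, we bound the maximum by an integral. If the constraint that a mixture integrates to one is dropped, the square root $R_n$ of the likelihood ratio becomes a convex function of a suitable parameter $q$. A convex function is at most its average over a ball centered at the point of evaluation. For a parameter set $W$ and a ball $U$ about the origin, this gives
\[
\mathbb{E}\Big[\max_{q\in W}R_n(q)\Big]\le\frac{1}{|U|}\int_{W+U}\rho(q)^n\,dq,
\]
where $|\cdot|$ is Lebesgue measure and $\rho$ is the Hellinger affinity with the true density. For a wrong model and a small ball we have $\rho<1$ on $W+U$, and Markov's inequality finishes the proof.

The ingredients are classical. The convexity is implicit in the expression of an incomplete-data log-likelihood as a difference of two cumulant functions \citep{sundberg1974,dempster1977}. The use of convexity to obtain uniformity is developed in \cite{hjort1993}, for the minimization of convex criteria. Applying Markov's inequality to a power of the likelihood ratio goes back to \cite{chernoff1952}, and \cite{walker2001} integrate its square root against a prior to study Bayesian consistency. Our contribution is to pass from the maximized mixture likelihood to such an integral by convexity, a step we have not seen elsewhere.

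Section \ref{sec:background} recalls the model. Section \ref{sec:sms} states the theorem and compares the proof with earlier ones, and Section \ref{sec:conclusion} discusses its scope. The complete proof is in the appendix.

\section{Background}
\label{sec:background}

\subsection{Extended adjacency spectral embedding}
Fix an integer $D$, and write $[D]=\{1,\dots,D\}$. The \textit{extended adjacency spectral embedding} (extended ASE) of a graph on $n$ vertices is the $n\times D$ matrix whose columns are the $D$ leading unit eigenvectors of the adjacency matrix, scaled by the square roots of their eigenvalues. For a stochastic block model of rank $d$, the first $d$ columns are called informative and the others redundant. The graph serves only as motivation here, since the theorem takes the following model for the rows as a hypothesis.

\subsection{Probability model for the extended ASE}
Let $\varphi(\cdot;\mu,\Sigma)$ denote the normal density on $\mathbb{R}^D$ with mean $\mu$ and covariance $\Sigma$.

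\begin{model}[GMM for the extended ASE]
\label{mod:gmm}
For $d\in[D]$ and $K\ge1$, the family $\mathcal{F}_{d,K}$ consists of the densities
\[
f(\cdot;\theta)=\sum_{k=1}^K\pi^{(k)}\varphi(\cdot;\mu^{(k)},\Sigma^{(k)}),
\qquad \theta=\{\pi^{(k)},\mu^{(k)},\Sigma^{(k)}\}_{k=1}^K\in\Theta(d,K).
\]
For every $\theta$ in the parameter space $\Theta(d,K)$, the weights $\pi^{(k)}$ are positive and sum to one, the last $D-d$ entries of $\mu^{(k)}$ vanish, and $\Sigma^{(k)}$ is block diagonal, with a $d\times d$ block followed by a multiple of the identity.
\end{model}

The covariance matrices are nonsingular, as they must be for the densities to exist, and $\Theta(d,K)$ carries the usual topology. Positivity of the weights is specified in the identifiability assumption of \cite{yang2019}. A remark at the end of the appendix removes it.

\section{Simultaneous Model Selection}
\label{sec:sms}

\subsection{Consistency of the estimates}
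Fix $K_{\max}$, and call the pairs in $[D]\times[K_{\max}]$ \textit{candidates}. Let $(d_0,K_0)$ be a candidate and let $f_0\in\mathcal{F}_{d_0,K_0}$ be the true density. For a matrix $\hat Z$ with rows $\hat Z_1,\dots,\hat Z_n$, put
\[
\mathrm{BIC}(\hat Z;d,K)=2\max_{\theta\in\Theta(d,K)}\sum_{i=1}^n\log f(\hat Z_i;\theta)-\eta(d,K)\log n,
\]
where $\eta(d,K)\ge0$ is the number of parameters. Write $\eta_0=\eta(d_0,K_0)$.

\medskip
\noindent{\bf Identifiability Assumption.}
{\it If $(d,K)\ne(d_0,K_0)$ is a candidate, then $f_0\notin\mathcal{F}_{d,K}$.}
\medskip

\cite{yang2019} give their assumption in two forms, and each implies this one. The first says that the families $\mathcal{F}_{d,K}$ are pairwise disjoint. The second says that, for $(d,K)\ne(d_0,K_0)$, the density in $\mathcal{F}_{d,K}$ closest to $f_0$ in Kullback--Leibler divergence differs from $f_0$. If $f_0$ belonged to the family, that closest density would be $f_0$ itself.

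The following is their Theorem 1, with an error bound added.

\begin{theorem}[Consistency of model parameter estimates]
\label{thm:main}
For each $n$, let $\hat Z^{(n)}$ be a random $n\times D$ matrix. Suppose that

a) the rows of $\hat Z^{(n)}$ are i.i.d.\ with density $f_0$;

b) the Identifiability Assumption holds;

c) each $\Theta(d,K)$ is compact.

\noindent Let $(\hat d^{(n)},\hat K^{(n)})$ maximize $\mathrm{BIC}(\hat Z^{(n)};d,K)$ over the candidates, with ties broken arbitrarily. Then there are constants $C<\infty$ and $0<r<1$ such that, for all $n\ge1$,
\begin{equation}
\label{eq:rate}
\mathbb{P}\big[(\hat d^{(n)},\hat K^{(n)})\ne(d_0,K_0)\big]\le C\,n^{\eta_0/4}\,r^n.
\end{equation}
In particular, $(\hat d^{(n)},\hat K^{(n)})\overset{p}{\longrightarrow}(d_0,K_0)$ as $n\to\infty$.
\end{theorem}

The proof appears in the appendix. Besides elementary inequalities and Tonelli's theorem, it quotes one textbook fact: a finite convex function on an open convex subset of $\mathbb{R}^N$ is continuous \citep[Theorem 10.1]{rockafellar1970}.

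\subsection{Comparison with earlier proofs}
The proof in \cite{yang2019} identifies the limit of the maximized average log-likelihood in every model, and then splits each BIC difference into three terms. The limit is obtained from Theorem 2.2 of \cite{white1982}. That result rests on a uniform law of large numbers. It also assumes a unique Kullback--Leibler minimizer, which can fail for mixtures because components can be relabeled.

The closest general result we know of is Theorem 2.1 and Remark 1 of \cite{tsao2026}, which treat compact non-nested families with any penalty of order $o(n)$. That argument needs no uniqueness and is brief, but it leaves the maximization to the uniform law of \cite{jennrich1969}. Written out for Model \ref{mod:gmm}, even in Wald's more economical one-sided form \citep[Section 2.1]{chen2017}, this route has four steps:
\begin{enumerate}
\item find an integrable envelope for the log-likelihood ratios;
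\item take suprema over shrinking neighborhoods, and pass to the limit under the expectation;
\item extract a finite subcover of neighborhoods on which that expectation is negative;
\item apply the law of large numbers to each of the resulting suprema.
\end{enumerate}
Our proof replaces these steps by the convexity of one explicit function. Convexity gives both the continuity of the affinity and the bound on the maximum, and no limit in $n$ is taken before (\ref{eq:rate}) is reached. The exponential rate comes at no extra cost, whereas the four steps above give no rate. Exponential rates for the underestimation of the order of a model are known in other settings \citep{chambaz2006}.

\section{Conclusion}
\label{sec:conclusion}
The consistency of simultaneous model selection follows from a mean value inequality for the square root of the likelihood ratio. The bound (\ref{eq:rate}) is summable. Hence, if the matrices $\hat Z^{(n)}$ are defined on one probability space, the Borel--Cantelli lemma gives almost sure consistency, whatever the dependence between different values of $n$.

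The argument does not use the block structure of Model \ref{mod:gmm}, so it applies to any finite list of compact families of Gaussian mixtures of which exactly one contains the truth. Unlike Wald's method, it does use the exponential form of the components. As in the original theorem, hypothesis (b) excludes nested families, for which see \cite{keribin2000} and \cite{gassiat2013}, and hypothesis (a) sets aside the dependence among the rows of an actual spectral embedding.

\section{Appendix}
The proof of Theorem \ref{thm:main} rests on one lemma. Fix $K$. Let $\mathcal{Q}$ be the set of $K$-tuples $q=(q_1,\dots,q_K)$ of quadratic polynomials on $\mathbb{R}^D$ whose quadratic parts are negative definite. Identifying $q$ with its coefficients makes $\mathcal{Q}$ an open convex subset of $\mathbb{R}^N$, where $N=K\binom{D+2}{2}$. For $q\in\mathcal{Q}$, define
\[
g_q=\sum_{k=1}^K e^{q_k},\qquad
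R_n(q)=\prod_{i=1}^n\left(\frac{g_q(\hat Z^{(n)}_i)}{f_0(\hat Z^{(n)}_i)}\right)^{1/2},\qquad
\rho(q)=\int_{\mathbb{R}^D}\sqrt{g_qf_0}.
\]
The function $g_q$ need not be a density, but it is integrable, so $\rho(q)\le\frac12\int(g_q+f_0)<\infty$. By hypothesis (a),
\begin{equation}
\label{eq:mean}
\mathbb{E}[R_n(q)]=\rho(q)^n.
\end{equation}
Since $R_n$ is jointly continuous in $q$ and the data, all quantities below are measurable.

\begin{lemma}
\label{lem:max}
Let $W\subset\mathcal{Q}$ be a nonempty compact set on which $\rho<1$. Then there are $C<\infty$ and $0<r<1$ such that $\mathbb{E}[\max_W R_n]\le Cr^n$ for all $n\ge1$.
\end{lemma}

\noindent\textbf{Proof}. For $0<t<1$, H\"older's inequality for sums gives $g_{tq+(1-t)q'}\le g_q^{\,t}\,g_{q'}^{\,1-t}$. Hence
\[
R_n(tq+(1-t)q')\le R_n(q)^tR_n(q')^{1-t}\le tR_n(q)+(1-t)R_n(q'),
\]
so $R_n$ is convex. Then $\rho=\mathbb{E}[R_1]$ is convex and finite on $\mathcal{Q}$, and therefore continuous.

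The open set $\{q\in\mathcal{Q}:\rho(q)<1\}$ contains the compact set $W$, so it contains $W+U$ for some closed ball $U\subset\mathbb{R}^N$ of positive radius centered at the origin. As $W+U$ is compact, $r=\max_{W+U}\rho<1$.

For $w\in W$, average the inequality $R_n(w)\le\frac12[R_n(w+u)+R_n(w-u)]$ over $u\in U$. Since $R_n\ge0$, we obtain
\[
R_n(w)\le\frac1{|U|}\int_{w+U}R_n(q)\,dq\le\frac1{|U|}\int_{W+U}R_n(q)\,dq.
\]
The right side does not depend on $w$. By Tonelli's theorem and (\ref{eq:mean}),
\[
\mathbb{E}\Big[\max_W R_n\Big]\le\frac1{|U|}\int_{W+U}\rho(q)^n\,dq\le\frac{|W+U|}{|U|}\,r^n.
\tag*{$\blacksquare$}
\]

\noindent\textbf{Proof of Theorem \ref{thm:main}}. Fix a candidate $(d,K)\ne(d_0,K_0)$. Send $\theta\in\Theta(d,K)$ to the point $q\in\mathcal{Q}$ given by
\begin{equation}
\label{eq:map}
q_k=\log\big[\pi^{(k)}\varphi(\cdot;\mu^{(k)},\Sigma^{(k)})\big],
\end{equation}
so that $g_q=f(\cdot;\theta)$. This map is continuous, so its image $W$ is compact by (c). For $q\in W$, the continuous densities $g_q$ and $f_0$ differ by (b), so
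\[
\rho(q)=1-\frac12\int\big(\sqrt{g_q}-\sqrt{f_0}\big)^2<1.
\]
The maximized likelihood of the true model is at least the likelihood of $f_0$, and $\eta(d,K)\ge0$. Therefore
\begin{equation}
\label{eq:bic}
\mathrm{BIC}(\hat Z^{(n)};d,K)-\mathrm{BIC}(\hat Z^{(n)};d_0,K_0)\le4\log\max_W R_n+\eta_0\log n.
\end{equation}
If $(d,K)$ is selected, the left side is nonnegative. Markov's inequality and Lemma \ref{lem:max} now give
\[
\mathbb{P}\big[(\hat d^{(n)},\hat K^{(n)})=(d,K)\big]
\le\mathbb{P}\Big[\max_W R_n\ge n^{-\eta_0/4}\Big]\le C\,n^{\eta_0/4}\,r^n.
\]
Summing over the finitely many wrong candidates, and taking the largest $r$, proves (\ref{eq:rate}). $\hfill\blacksquare$

\medskip
\noindent\textbf{Remark} (Zero weights). The theorem remains true if weights are allowed to vanish. For a wrong candidate, the affinity $\int\sqrt{f(\cdot;\theta)f_0}$ is continuous in $\theta$ by dominated convergence, because the densities are uniformly bounded by (c) and $\sqrt{f_0}$ is integrable. By (b) and (c), its maximum $r_0$ is less than one. Replace $\pi^{(k)}$ by $\pi^{(k)}+\epsilon$ in (\ref{eq:map}), with $\epsilon>0$. The image $W$ is again a compact subset of $\mathcal{Q}$, and (\ref{eq:bic}) still holds because $g_q\ge f(\cdot;\theta)$. The difference $g_q-f(\cdot;\theta)$ has integral $K\epsilon$, so $\sqrt{a+b}\le\sqrt a+\sqrt b$ and the Cauchy--Schwarz inequality give $\rho\le r_0+\sqrt{K\epsilon}$ on $W$. For small $\epsilon$ this is less than one, and Lemma \ref{lem:max} applies as before.

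\end{document}
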